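\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\allowdisplaybreaks

\begin{document}

\title{Bi-Level Online Provisioning and Scheduling without Resets: Minimax Regret under Adversarial Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an operator that buys a resource budget once per episode, at a strongly convex price and with switching costs, and spends it slot by slot on a queue. The known $\tO(\sqrt K)$ regret bound for this bi-level problem over $K$ episodes requires Markovian traffic and a state that is reset after every episode. We remove both requirements. Backlog carries over, an adversary chooses the prices and the leaky-bucket traffic, budgets are hard, and the benchmark is the best fixed budget with a clairvoyant scheduler. Although the system now has unbounded memory, the minimax regret is polynomially smaller than $\sqrt K$, and it is governed by the backlog penalty near an empty queue. It is $\Theta(\log K)$ for a linear penalty and $\tilde\Theta(K^{1/3})$ for a threshold penalty, and no Lipschitz convex penalty is harder. When the penalty is only known to grow at least like the $p$-th power of a small backlog, the optimal exponent is $(p-1)/(3p-1)$. The main tool is a self-financing ramp, which reinvests saved backlog cost in extra budget and thereby shortens the memory of the queue almost for free. For linear penalties we also obtain near-optimal dynamic regret and a distributed algorithm for slices with coupled prices.
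\end{abstract}

\section{Introduction}\label{sec:intro}

A network slice is controlled on two time scales. Its bandwidth is reserved every few seconds or minutes, at a price that changes and with an overhead for each reconfiguration. Its packets are scheduled every millisecond, within that reservation. Liu, Koksal and Shi~\cite{liu2026} formalized this as a bi-level problem, with online convex optimization (OCO) above and a constrained Markov decision process (CMDP) below, and proved $\tO(\sqrt K)$ regret over $K$ episodes. Their motivation is that a cheap reservation can leave congestion that lasts. In an episodic CMDP, however, the state is reset, so congestion never outlasts the reservation that caused it. The traffic must also be Markovian, which the measured traces in their experiments need not be. We ask what provisioning costs when the queue is never reset and the traffic follows no statistical model.

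OCO with strongly convex losses has logarithmic regret~\cite{hazan2007}, also with switching costs~\cite{li2026} or bounded memory~\cite{anava2015}. Polylogarithmic regret is known for adversarial control of linear systems, with quadratic or strongly convex costs and geometrically stable benchmarks~\cite{foster2020,simchowitz2020}. A queue fits none of these settings. Its dynamics are nonlinear, its usual penalties are piecewise linear, and a busy period can last for the whole horizon. Regret has also been studied for storage and buffering~\cite{geulen2010,asgari2026} and for general policy classes~\cite{xu2026}. The approach of~\cite{geulen2010,xu2026}, which simulates the benchmarks and follows a weighted choice of them, gives square-root rates for general costs.

For queues that are not reset, Chen, Liu and Hong~\cite{chen2020} learn the capacity of a $GI/GI/1$ system with $\cO(\log^2K)$ regret, using gradients based on the age of the busy period. They need independent arrivals, and every admissible capacity must be stable. For arbitrary traffic, capacity scaling has mostly been analyzed through competitive ratios~\cite{lin2013,rutten2021}, which allow a loss that is linear in $K$. To our knowledge, no $o(\sqrt K)$ regret bound was known for provisioning a persistent queue under adversarial traffic.

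There are two obstacles. \emph{(i) The marginal value of budget is unbounded.} One more unit helps in every later episode of the same busy period. In fact, every rule that moves the budget by $\cO(1/k)$ in episode $k$, as the update of~\cite{liu2026} does, has linear regret once backlog carries over (Proposition~\ref{prop:need}). \emph{(ii) Backlog can be harmless now and expensive later.} A small backlog may cost nothing for a long time, until a burst lifts it over a service-level threshold. Our contributions are the following.
\begin{itemize}
\item We introduce a \emph{self-financing ramp}. During a busy period it raises the budget exponentially, and the backlog cost it has already saved pays for each increase. For penalties with positive slope at zero, it gives the optimal regret $\Theta(\log K)$, also for several slices with coupled prices (Theorem~\ref{thm:linear}).
\item For every Lipschitz convex penalty we give a deterministic polynomial-time algorithm with regret $\tO(K^{1/3})$. If the penalty grows at least like $q^p$ near backlog $q=0$, the regret is $\tO(K^{(p-1)/(3p-1)})$ (Theorem~\ref{thm:general}). We prove that each of these exponents is optimal (Theorem~\ref{thm:lower}).
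\item For linear penalties we obtain dynamic regret $\tO(1+K^{1/3}V^{2/3})$ against budgets of path length $V$. We also show that an exactly quadratic penalty, the shape used in the experiments of~\cite{liu2026}, has regret $\Theta(\log K)$ (Theorem~\ref{thm:ext}).
\end{itemize}
Dynamic benchmarks and coupled slices were both left open in~\cite{liu2026}. Our lower level is a fluid, infinite-buffer form of the queue that motivates that paper. We do not claim an improvement for general CMDPs.

\emph{Notations:} $[x]^+=\max\{x,0\}$, $\Pi$ is the projection onto $[0,1]$, and $\TV$ is half the $\ell_1$ distance. For a convex function, a prime denotes the right derivative, or the left derivative at the right end of the domain. $\tO$ hides powers of $\log K$.

\section{Problem Formulation}\label{sec:model}

There are $K\ge3$ episodes of $T$ slots each. Work is divisible, and we choose units so that the link can serve one unit per episode.

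\subsection{Upper-Level Budget Provisioning}

Before episode $k$, the operator chooses $b_k\in[0,1]$. It pays $f_k(b_k)+\alpha(b_k-b_{k-1})^2$, where $b_0=0$ and $\alpha\ge0$. As in~\cite{liu2026}, $f_k$ is differentiable and $\theta$-strongly convex, satisfies $|f_k'|\le F$, and is revealed after the episode.

\subsection{Lower-Level Scheduling without Resets}

Slot $t$ of episode $k$ starts with backlog $s_{k,t}$. Work $A_{k,t}\ge0$ arrives, and the scheduler then serves an amount $0\le a_{k,t}\le\min\{1/T,\,s_{k,t}+A_{k,t}\}$. Starting from $s_{1,1}=0$,
\[
s_{k,t+1}=s_{k,t}+A_{k,t}-a_{k,t},\qquad s_{k+1,1}=s_{k,T+1}.
\]
We assume only the leaky-bucket condition~\cite{cruz1991}: any $n$ consecutive slots bring at most $(1-\gamma)n/T+\sigma/2$ work, where $\gamma\in(0,1]$ and $\sigma\ge0$. Thus the full link can carry the traffic, but a given budget need not.

Each slot costs $h(s_{k,t})$. The known \emph{penalty} $h$ is convex, nondecreasing and not identically zero, and $h(0)=0$. It is Lipschitz except in Theorem~\ref{thm:ext}(b). We fix $\rho_1\ge1$ with $h'(\rho_1)>0$. We say that $h$ has \emph{order} $p\in[1,\infty)$ if $h'(q)\ge cq^{p-1}$ on $(0,1]$ for some $c>0$. By convention every penalty has order $\infty$.

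\subsection{Cross-Level Coupling}

The budget is hard: $\sum_ta_{k,t}\le b_k$ must hold on every sample path. The cost of episode $k$ is
\[
C_k=f_k(b_k)+\alpha(b_k-b_{k-1})^2+\sum\nolimits_{t=1}^Th(s_{k,t}).
\]

\subsection{Performance Metric}

Let $C^*(u_1,\dots,u_K)$ be the least total cost under budgets $u_1,\dots,u_K\in[0,1]$, when the scheduler knows all arrivals in advance and switching is free. The regret is
\[
\Reg(K)=\sum\nolimits_{k=1}^KC_k-\min\nolimits_{u\in[0,1]}C^*(u,\dots,u).
\]
Hidden constants depend only on $\theta,F,\alpha,\gamma,\sigma,T$, the penalty and its order. Our algorithms are deterministic, and their bounds hold for every admissible sequence of prices and arrivals.

\section{Motivating Example}\label{sec:example}

\paragraph{A long busy period} Let $T=1$ and $h(q)=\beta q$, which measures delay by Little's law. Suppose that the budget is $x$, and that a small burst is followed by $n$ episodes with traffic exactly $x$. The backlog stays small, yet the derivative of its total cost in $x$ is about $-\beta n^2/2$. Clearing every burst at once is no remedy. If the traffic pauses in the next episode, the purchase was wasted, and this can happen $\Omega(K)$ times.

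\paragraph{Reinvesting the savings} Suppose that $z$ extra units have been bought during the current busy period. The backlog is then lower by $z$, which saves $\beta z$ in every episode. If a unit costs at most $\kappa$, this saving buys $\beta z/\kappa$ more units. A seed of $1/K$ therefore grows to full capacity in $\cO(\log K)$ episodes, and only the seed is at risk. Exponential purchase schedules are familiar from ski rental~\cite{karlin1994}. Here we use one to shorten memory.

\paragraph{A threshold penalty} If $h(q)=[q-\rho]^+$, a backlog below $\rho$ offers no savings to reinvest. Long memory then cannot be removed for free, and the regret becomes polynomial.

\section{Bi-Level Algorithm Design}\label{sec:alg}

\subsection{Lower Level Greedy Scheduling}

The \emph{greedy} scheduler serves as much as the backlog, the link and the remaining budget allow. All our algorithms use it. The next lemma, proved in Appendix~\ref{app:lemmas}, describes what the upper level then sees.

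\begin{lemma}[Episode-level dynamics]\label{lem:greedy}
For any budgets, greedy scheduling minimizes all $s_{k,t}$ simultaneously. Its penalty in episode $k$ is $H_k(q_k,b_k)$, where
\[
q_1=0,\qquad q_{k+1}=[q_k+A_k-b_k]^+ .
\]
Here $A_k\ge0$ and $H_k$ depend only on the arrivals up to episode $k$, and every interval $I$ of episodes satisfies
\begin{equation}\label{eq:bucket}
\textstyle\sum_{k\in I}A_k\le(1-\gamma)|I|+\sigma .
\end{equation}
The function $H_k$ is jointly convex, nondecreasing in $q$, nonincreasing in $b$, and $G$-Lipschitz in each argument, where $G=\max\{1,T\sup h'\}$. For $q,z\ge0$,
\begin{equation}\label{eq:save}
H_k(q+z,b)-H_k(q,b)\ge h'(q)z .
\end{equation}
\end{lemma}

Let $Q_k(u)=\max_{1\le i\le k}\sum_{j=i}^{k-1}(A_j-u)$ be the value of $q_k$ under the fixed budget $u$, and put
\[
\phi_k(u)=H_k(Q_k(u),u),\qquad g_k=f_k+\phi_k .
\]
Then $\phi_k$ is convex and nonincreasing, and $C^*(u,\dots,u)=\sum_kg_k(u)$. Throughout, $\kappa=1+F+2\alpha$. This bounds the price of one extra unit of budget, including switching it on and off.

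\subsection{Upper Level for Penalties with Positive Slope}

Assume $h'(0)>0$, and set $\beta=\min\{1,h'(0)\}$ and $\nu=\beta/(2\kappa)$. A \emph{cycle} starts at every episode $\tau$ with $q_\tau=0$. Algorithm~\ref{alg:ramp} holds a base budget $x$ fixed during a cycle and adds a ramp to it. The feedback from the lower level is the slope at $x$ of
\[
\hat\phi_k(u)=H_k\Big(\big[\textstyle\sum_{j=\tau}^{k-1}(A_j-u)\big]^+,\,u\Big).
\]
The algorithm does not need to know $K$, $\gamma$ or $\sigma$.

\begin{algorithm}[t]
\caption{Self-Financing Ramp (RAMP)}\label{alg:ramp}
\begin{algorithmic}[1]
\State $x\gets0$, $\tau\gets1$, $z\gets0$, $\Sigma\gets0$
\For{$k=1,2,\dots$}
\State Provision $b_k=\min\{1,\,x+\nu(z+1/\tau)\}$
\State $z\gets z+b_k-x$, \ $\Sigma\gets\Sigma+f_k'(x)+\hat\phi_k'(x)$
\If{$q_{k+1}=0$}
\State $x\gets\Pi(x-\Sigma/(\theta k))$
\State $\tau\gets k+1$, $z\gets0$, $\Sigma\gets0$
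\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Upper Level for General Penalties}\label{sec:wramp}

Choose $\ell\in[1,K]$ and $\rho\in[1/K,\rho_1]$ with $h'(\rho)\ge1/\ell$. A ramp can pay for removing backlog above $\rho$ within $\tO(\ell)$ episodes. Backlog below $\rho$ keeps its memory, so gradients are reliable only down to a resolution of about $\rho/\ell$. Algorithm~\ref{alg:wramp} uses them to position a window of that width, and runs an experts algorithm inside the window.

Let $J(\nu,\epsilon)=1+\frac2\nu\ln\frac1{\nu\epsilon}$, and define
\begin{gather*}
L=\lceil\log_2K\rceil+1,\quad \nu_0=\frac1{18\kappa L\ell},\quad Y=8\rho,\\
N=\frac4{\nu_0}+\frac{\sigma+J(\nu_0,1/K)}\gamma,\quad w=\frac YN,\quad\bar\lambda=6GN .
\end{gather*}
Note that $\ell\le N=\tO(\ell)$. Let $U$ be the set of multiples of $2^{-L}$ in $[0,1]$.

\subsubsection{Window driven by truncated feedback} Starting from $c_1=0$, set
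\begin{equation}\label{eq:center}
\begin{gathered}
\lambda_k=\min\{-\phi_k'(c_k),\bar\lambda\},\qquad\nabla_k=f_k'(c_k)-\lambda_k,\\
c_{k+1}=\Pi(c_k-\eta_k\nabla_k),
\end{gathered}
\end{equation}
where $\eta_k=1/(\theta(k+k_0))$ and $k_0=2(F+\bar\lambda)/(\theta\gamma)$. The window is $W_k=[c_k-2w,c_k+2w]\cap[0,1]$, and $x_k=\max W_k$.

\subsubsection{Pilot queue} We simulate a queue $P_k$ that ramps up from $x_k$. Starting from $P_1=z_1=0$, set
\begin{equation}\label{eq:pilot}
\begin{aligned}
\nu_k&=\min\{1,h'(P_k+\rho)\}/(18\kappa L)\ge\nu_0,\\
r_k&=\min\{1,\,x_k+\nu_k(z_k+1/K)\},\\
P_{k+1}&=\big[P_k+A_k-r_k-N[x_{k+1}-x_k]^+\big]^+ .
\end{aligned}
\end{equation}
Let $z_{k+1}=z_k+r_k-x_k$ if $P_{k+1}>0$, and $z_{k+1}=0$ otherwise.

\subsubsection{Blending a fixed budget with the pilot} Let $\zeta(d)=0$ for $d\le0$, and $\zeta'(d)=\min\{1,(d/Y)^{L-1}\}$ for $d\ge0$. With $d=Q_k(u)-P_k$, define
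\begin{equation}\label{eq:blend}
\begin{aligned}
y_k(u)&=Q_k(u)-\zeta(d),\\
e_k(u)&=\zeta(d+r_k-u)-\zeta(d).
\end{aligned}
\end{equation}
For $u\in W_k$, the extra budget $e_k(u)$ maintains a backlog $y_k(u)$ that is within $Y$ of the pilot's.

\subsubsection{Experts that follow the window} For $u\in U$, let $\hat u_k$ be the projection of $u$ onto $[c_k-w,c_k+w]$. Let $\mu_k^u$ be the law of the unbiased rounding of $\hat u_k$ to the adjacent points of the lattice $u+w\mathbb Z$. Its support lies in $W_k$ and between $c_k$ and $u$. We score the experts with a capped loss:
\begin{equation}\label{eq:score}
\begin{aligned}
\Gamma_k&=H_k(P_k+z_k,x_k)+4GY,\\
\tilde\phi_k&=\min\{\phi_k,\Gamma_k\},\qquad\psi_k=f_k+\tilde\phi_k,\\
m_k(u)&=\frac{\E_{\mu_k^u}\psi_k-\psi_k(x_k)+4Fw}{8Fw+4GY}.
\end{aligned}
\end{equation}
The weights $\pi_1$ are uniform on $U$, and
\begin{equation}\label{eq:mw}
\pi_{k+1}(u)\propto\pi_k(u)(1-\xi m_k(u)),\qquad\xi=\tfrac12\sqrt{\ell/K}.
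\end{equation}

\subsubsection{Tracking the average} Let $\mu_k=\sum_u\pi_k(u)\mu_k^u$, and let $(\bar u_k,\bar e_k,\bar y_k)$ be the mean of $(v,e_k(v),y_k(v))$ for $v\sim\mu_k$. The operator provisions
\begin{equation}\label{eq:track}
b_k=\min\{1,\;\bar u_k+\bar e_k+[q_k-\bar y_k]^+\}.
\end{equation}
Tracking an average of simulated trajectories is the method of~\cite{xu2026}. The gain over $\sqrt K$ comes from the first four components.

\begin{algorithm}[t]
\caption{Windowed RAMP}\label{alg:wramp}
\begin{algorithmic}[1]
\For{$k=1$ to $K$}
\State Compute $r_k$, $\mu_k$ and $(\bar u_k,\bar e_k,\bar y_k)$
\State Provision $b_k$ by (\ref{eq:track}), then observe $f_k$, $A_k$, $H_k$
\State Update $\pi_k$ by (\ref{eq:mw}), $c_k$ by (\ref{eq:center}), then $P_k,z_k$ by (\ref{eq:pilot})
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis and Budget Guarantee}\label{sec:analysis}

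Greedy scheduling never exceeds $b_k$, so the cross-level constraint holds surely. This section states the regret bounds. Complete proofs are in the appendices.

\subsection{Controlling the Memory of the Queue}

\begin{lemma}[Ramps end busy periods]\label{lem:ramp}
Let $\nu,\epsilon\in(0,1]$ and $z_i\ge0$. Suppose that for $i\le k<i+n$ we have $x_k\in[0,1]$, $\nu_k\ge\nu$, $r_k=\min\{1,x_k+\nu_k(z_k+\epsilon)\}$, $z_{k+1}=z_k+r_k-x_k$, and $P_{k+1}\le P_k+A_k-r_k$. Then
\[
P_{i+n}\le P_i+\sigma+J(\nu,\epsilon)-\gamma n .
\]
\end{lemma}

\begin{lemma}[Tracking]\label{lem:track}
Let $\bar u_k,\bar e_k\ge0$ with $\bar u_k+\bar e_k\le1$, and let $0\le\bar y_k\le M$. Put $\delta_k=[\bar y_k+A_k-\bar u_k-\bar e_k-\bar y_{k+1}]^+$. Under rule (\ref{eq:track}), $q_k\le M+1+2\sigma$ for all $k$, and
\begin{align*}
\sum_kC_k\le{}&\alpha+\sum_k\big[f_k(\bar u_k)+H_k(\bar y_k,\bar u_k)+\kappa\bar e_k\big]\\
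&+\sum_{k<K}\big[\alpha|\bar u_{k+1}-\bar u_k|+\cO(M+1)\delta_k\big].
\end{align*}
\end{lemma}

\begin{lemma}[Blending pays for itself]\label{lem:blend}
In Algorithm~\ref{alg:wramp}, $P_k=\cO(\log^2K)$, and for all $u\in[0,1]$,
\begin{equation}\label{eq:cap}
\phi_k(u)\ge\Gamma_k-4GY-2GN[u-x_k]^+ .
\end{equation}
For $u\in W_k$, we have $P_k\le y_k(u)\le P_k+Y$ and $0\le e_k(u)\le1-u$, and
\begin{gather}
H_k(y_k(u),u)+\kappa e_k(u)\le\tilde\phi_k(u)+\kappa Y/K,\label{eq:free}\\
y_k(u)+A_k-u-e_k(u)\le y_{k+1}(u)+N|c_{k+1}-c_k|.\label{eq:feas}
\end{gather}
\end{lemma}

By (\ref{eq:free}), the blended version of a budget is essentially never worse than the budget itself, even after paying for the extra capacity. By (\ref{eq:cap}), its cost bound $\tilde\phi_k$ varies by at most $4GY$ across the window, however steep $\phi_k$ is. All three lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Regret Upper Bounds}

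\begin{theorem}[Logarithmic regret]\label{thm:linear}
If $h'(0)>0$, then Algorithm~\ref{alg:ramp} has $\Reg(K)=\cO(\log K)$.

More generally, consider $n$ slices, each with its own link, traffic and switching cost. Let their joint price $f_k$ be $\theta$-strongly convex on $[0,1]^n$ with $|\partial_if_k|\le F$. If slice $i$ runs Algorithm~\ref{alg:ramp} with $\partial_if_k$ evaluated at the vector of base budgets, then the regret against the best fixed budget vector is $\cO(n\log K)$.
\end{theorem}

\begin{proof}[Proof sketch]
The error of the gradient step is polynomial in the length of the cycle. The ramp reinvests only half of its savings. The other half grows exponentially in that length and absorbs the error. See Appendix~\ref{app:linear}.
\end{proof}

\begin{theorem}[General penalties]\label{thm:general}
Let $\ell\in[1,K]$ and $\rho\in[1/K,\rho_1]$ satisfy $h'(\rho)\ge1/\ell$. Then Algorithm~\ref{alg:wramp} has
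\[
\Reg(K)=\tO\big(\ell+\rho\sqrt{K/\ell}\big).
\]
With suitable $\ell$ and $\rho$, the regret is $\tO(K^{1/3})$ for every penalty, and $\tO(K^{(p-1)/(3p-1)})$ for every penalty of order $p$.
\end{theorem}

\begin{proof}[Proof sketch]
Truncated slopes are valid subgradients at distance $w$ or more. Hence expert $u$ is within $\tO(\ell)$ of the fixed budget $u$. The experts' losses have range $\cO(\rho)$, and the best expert has total normalized loss only $\tO(K/\ell)$. Aggregation therefore costs $\tO(\rho\sqrt{K/\ell})$. See Appendix~\ref{app:general}.
\end{proof}

\subsection{Matching Lower Bounds}

We read $(p-1)/(3p-1)$ as $1/3$ when $p=\infty$.

\begin{theorem}[Optimality]\label{thm:lower}
The following bounds hold for the worst-case expected regret of every randomized algorithm, for every $\alpha\ge0$, with $\theta=1$ and $F=2$.

(a) For every penalty, the regret is $\Omega(\log K)$.

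(b) For every $p\in(1,\infty]$ there is a fixed $1$-Lipschitz penalty $h_p$ of order $p$ for which the regret is $\Omega(K^{(p-1)/(3p-1)})$. This holds with $T=1$, $\gamma=1/4$, $\sigma=0$, and all prices announced in advance. One can take $h_\infty(q)=[q-1/8]^+$.
\end{theorem}

Thus the polynomial rates are caused by the memory of the queue. They persist without switching costs and without uncertainty about prices.

\begin{proposition}[Spare capacity and fast reaction are needed]\label{prop:need}
Let $T=1$, $h(q)=q$ and $f_k(b)=b^2/8$. If $\gamma=0$ is allowed, every algorithm has worst-case regret $\Omega(K)$. If $\gamma=1/4$, the same holds for every algorithm with $|b_{k+1}-b_k|=\cO(1/K)$ for $k\ge K/4$.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\subsection{Dynamic Benchmarks and Quadratic Penalties}

\begin{theorem}\label{thm:ext}
(a) If $h'(0)>0$, there is an algorithm such that, for all $u_1,\dots,u_K\in[0,1]$ and $V=\sum_{k<K}|u_{k+1}-u_k|$,
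\[
\textstyle\sum_kC_k-C^*(u_1,\dots,u_K)\le\tO(1+K^{1/3}V^{2/3}).
\]
(b) If $h(q)=cq^2$, there is an algorithm with $\Reg(K)=\cO(\log K)$.
\end{theorem}

The rate in (a) is optimal up to logarithms even without traffic~\cite[Theorem~4]{li2026}, so the persistent queue costs only logarithmic factors. Part (b) shows that curvature helps beyond growth. The piecewise linear penalty $h_2$ has the same order as $cq^2$, but its regret is $\tilde\Theta(K^{1/5})$. The proofs are in Appendix~\ref{app:ext}.

\section{Conclusion and Future Work}

Bi-level provisioning of a queue needs neither resets nor a traffic model. Its minimax regret ranges from $\log K$ to $K^{1/3}$, according to how much can be saved by shortening a short queue.

Three questions remain. First, we have not optimized the logarithmic factors or the dependence on $T$, $\gamma$ and $\sigma$. Second, our slices are coupled through prices; with one shared link, their ramps would compete for capacity. Third, with finite buffers the cost of a fixed budget need not be convex, and the optimal rate is open.

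\appendices

\section{Proofs of Lemmas~\ref{lem:greedy}--\ref{lem:blend}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:greedy}}

For $1\le t\le T+1$, let $\underline s_{k,t}=\max_{1\le j\le t}\sum_{i=j}^{t-1}(A_{k,i}-1/T)\ge0$. Every feasible schedule satisfies
\begin{equation}\label{eq:slot}
s_{k,t}\ge\max\Big\{s_{k,1}+\sum_{i<t}A_{k,i}-\min\{b_k,\tfrac{t-1}T\},\ \underline s_{k,t}\Big\}.
\end{equation}
Without a budget, greedy scheduling follows Lindley's recursion, whose solution is the right side of (\ref{eq:slot}) with $b_k=1$. A budget only caps its cumulative service at $b_k$, so greedy attains equality in (\ref{eq:slot}). The right side is nondecreasing in $s_{k,1}$, and optimality follows by induction on $k$.

Put $o_0=0$ and $o_k=\underline s_{k,T+1}$. Then $0\le o_k\le\min\{\sigma/2,\sum_tA_{k,t}\}$. Define
\[
q_k=s_{k,1}-o_{k-1},\qquad A_k=\textstyle\sum_tA_{k,t}+o_{k-1}-o_k\ge0 .
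\]
Equality in (\ref{eq:slot}) at $t=T+1$ is the stated recursion, and (\ref{eq:bucket}) follows by telescoping.

Let $H_k(q,b)$ be the sum over $t\le T$ of $h$ applied to the right side of (\ref{eq:slot}), with $s_{k,1}=q+o_{k-1}$ and $b_k=b$. That right side is convex, monotone and $1$-Lipschitz in each of $q$ and $b$, and it is jointly convex. This gives the stated properties. The term for $t=1$ is $h(q+o_{k-1})$, which gives (\ref{eq:save}).\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:ramp}}

The sequence $z_k$ is nondecreasing, and each episode with $r_k<1$ multiplies $z_k+\epsilon$ by at least $1+\nu$. At the $j$-th such episode,
\[
1>\nu(z_k+\epsilon)\ge\nu\epsilon(1+\nu)^{j-1}.
\]
Since $\ln(1+\nu)\ge\nu/2$, we get $j\le J(\nu,\epsilon)$. Hence $\sum_kr_k\ge n-J(\nu,\epsilon)$, and (\ref{eq:bucket}) completes the proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:track}}

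Let $D_k=[q_k-\bar y_k]^+$ and $j_k=b_k-\bar u_k-\bar e_k\in[0,D_k]$. The recursion for $q_k$ gives $D_{k+1}\le D_k-j_k+\delta_k$. Call episode $k$ \emph{saturated} if $j_k<D_k$. In that case $b_k=1$ and $q_k>0$. Episode $1$ is not saturated.

If $k$ is not saturated, then $D_{k+1}\le\delta_k$ and $q_{k+1}\le\bar y_k+A_k\le M+1+\sigma$. If $n\ge1$ saturated episodes follow, then (\ref{eq:bucket}) gives
\[
q_{k+n+1}\le[M+1+2\sigma-\gamma n]^+ .
\]
This proves the bound on $q_k$. It also shows that a saturated run has length at most $n_0=1+(M+1+2\sigma)/\gamma$. Each $D_k$ is at most the sum of the $\delta_i$ from the last unsaturated episode before $k$ up to $k-1$. Hence $\sum_kD_k\le(n_0+1)\sum_{k<K}\delta_k$.

Finally, $f_k(b_k)\le f_k(\bar u_k)+F(\bar e_k+D_k)$ and $H_k(q_k,b_k)\le H_k(\bar y_k,\bar u_k)+GD_k$. Since $(b_k-b_{k-1})^2\le|b_k-b_{k-1}|$, the switching costs total at most $\alpha+\alpha\sum_{k<K}|\bar u_{k+1}-\bar u_k|+2\alpha\sum_k(\bar e_k+D_k)$. Adding these bounds proves the lemma.\hfill$\square$

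\subsection{Proof of Lemma~\ref{lem:blend}}

\emph{Step 1 (The pilot).} When $P_k$ first rises above $\rho_1$, it is at most $\rho_1+1+\sigma$. While it stays above $\rho_1$, we have $\nu_k=\Omega(1/L)$. Lemma~\ref{lem:ramp}, applied to each such excursion, gives $P_k=\cO(\log^2K)$.

Let $n_k=k-\max\{i\le k:P_i=0\}$. Lemma~\ref{lem:ramp} with $\nu=\nu_0$ gives $n_k\le N-1$. We claim that for all $u\in[0,1]$,
\begin{equation}\label{eq:lead}
Q_k(u)\ge P_k+z_k-n_k[u-x_k]^+ .
\end{equation}
This is clear when $P_k=0$. If it holds at $k$ and $P_{k+1}>0$, then
\begin{align*}
Q_{k+1}(u)&\ge Q_k(u)+A_k-u\\
&\ge P_k+A_k-r_k+z_{k+1}-(n_k+1)[u-x_k]^+\\
&\ge P_{k+1}+z_{k+1}-n_{k+1}[u-x_{k+1}]^+ .
\end{align*}
The last step uses $[u-x_k]^+\le[u-x_{k+1}]^++[x_{k+1}-x_k]^+$ and $n_k+1\le N$. This proves (\ref{eq:lead}). Since $H_k$ is monotone and Lipschitz, $\phi_k(u)\ge H_k(P_k+z_k,x_k)-G(n_k+1)[u-x_k]^+$, which implies (\ref{eq:cap}).

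\emph{Step 2 (Ranges).} From the definition of $\zeta$,
\[
0\le\zeta'\le1,\qquad d-\zeta(d)\le Y,\qquad d\,\zeta'(d)\le L\zeta(d).
\]
Fix $u\in W_k$, and write $y=y_k(u)$, $e=e_k(u)$ and $d=Q_k(u)-P_k$. By (\ref{eq:lead}), $d\ge z_k\ge0$. So $y-P_k=d-\zeta(d)\in[0,Y]$. Since $1/K\le Y$ and $x_k-u\le4w\le\nu_0Y$,
\begin{equation}\label{eq:ebound}
0\le e\le r_k-u\le\nu_k(z_k+2Y).
\end{equation}
In particular, $e\le1-u$.

\emph{Step 3 (Comparison with $\phi_k$).} Suppose $d<Y/4$. Then $d+r_k-u\le Y/2$ by (\ref{eq:ebound}), so $e\le\zeta(Y/2)\le Y/K$. Also $H_k(y,u)\le\phi_k(u)$.

Suppose instead $d\ge Y/4$. Then $r_k-u\le9\nu_kd$. Using $d\,\zeta'(d)\le L\zeta(d)$ and $9\nu_kL\le1/2$,
\[
e\le\big((1+9\nu_k)^L-1\big)\zeta(d)\le18\nu_kL\,\zeta(d).
\]
Thus $\kappa e\le h'(P_k+\rho)\zeta(d)$. Moreover, $y-P_k\ge Y/4-\zeta(Y/4)\ge\rho$. By (\ref{eq:save}),
\[
\phi_k(u)-H_k(y,u)\ge h'(y)\zeta(d)\ge\kappa e .
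\]
In both cases, $H_k(y,u)+\kappa e\le\phi_k(u)+\kappa Y/K$.

\emph{Step 4 (Comparison with $\Gamma_k$).} By (\ref{eq:ebound}), $\kappa e\le h'(P_k+\rho)z_k+Y$. Also $H_k(y,u)\le H_k(P_k+\rho,u)+GY$. By (\ref{eq:save}),
\[
H_k(y,u)+\kappa e\le H_k(P_k+\rho+z_k,u)+2GY\le\Gamma_k,
\]
where the last step uses $\rho+4w\le2Y$. Steps 3 and 4 together prove (\ref{eq:free}).

\emph{Step 5 (Dynamics).} The function $\Phi(Q,P)=Q-\zeta(Q-P)$ is nondecreasing and $1$-Lipschitz in each argument. The left side of (\ref{eq:feas}) equals
\[
\Phi\big(Q_k(u)+A_k-u,\ P_k+A_k-r_k\big).
\]
The first argument is at most $Q_{k+1}(u)$, and the second is at most $P_{k+1}+N|c_{k+1}-c_k|$. Since $y_{k+1}(u)=\Phi(Q_{k+1}(u),P_{k+1})$, this proves (\ref{eq:feas}).\hfill$\square$

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Consider a cycle $\{\tau,\dots,\tau'\}$ of length $n$ with base $x$. The last cycle is cut at $K$. Let $e_k=b_k-x\ge0$ and $z_k=\sum_{j=\tau}^{k-1}e_j$.

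\emph{Step 1 (One episode).} The queue does not empty inside the cycle, so $\sum_{j=\tau}^{k-1}(A_j-x)=q_k+z_k$. By (\ref{eq:save}),
\[
\hat\phi_k(x)=H_k(q_k+z_k,x)\ge H_k(q_k,b_k)+\beta z_k .
\]
Also $\kappa e_k\le\frac\beta2(z_k+1/\tau)$. Put $\nabla_k=f_k'(x)+\hat\phi_k'(x)$, so that $|\nabla_k|\le F+Gn$. The function $f_k+\hat\phi_k$ is $\theta$-strongly convex. Hence, for every $u\in[0,1]$,
\begin{align}
&f_k(b_k)+H_k(q_k,b_k)+2\alpha e_k-f_k(u)-\hat\phi_k(u)\nonumber\\
&\quad\le\nabla_k(x-u)-\tfrac\theta2(x-u)^2+\tfrac\beta2(1/\tau-z_k).\label{eq:key}
\end{align}
Note that $\hat\phi_k\le\phi_k$. The total switching cost is at most $2\alpha\sum_ke_k$ plus $\alpha$ times the total movement of the base.

\emph{Step 2 (One cycle).} Let $\Sigma=\sum_{k=\tau}^{\tau'}\nabla_k=\cO(n^2)$ and $x'=\Pi(x-\Sigma/(\theta\tau'))$. Projection is nonexpansive, so
\begin{align*}
&\Sigma(x-u)-\tfrac{\theta n}2(x-u)^2\\
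&\quad\le\tfrac{\theta(\tau-1)}2(x-u)^2-\tfrac{\theta\tau'}2(x'-u)^2+\tfrac{\Sigma^2}{2\theta\tau'} .
\end{align*}
Over all cycles, the first two terms on the right telescope to a nonpositive number. Also $|x'-x|\le|\Sigma|/(\theta\tau)$. So for some constant $C$,
\[
\Reg(K)\le\sum_{\text{cycles}}R_\tau,\qquad R_\tau=\frac{Cn^4}\tau-\frac\beta2z_{\tau'} .
\]

\emph{Step 3 (The savings absorb the error).} We show that $R_\tau\le\cO(1/\tau)$.
\begin{itemize}
\item If $b_k<1$ for all $\tau\le k<\tau'$, then $z_{\tau'}=((1+\nu)^{n-1}-1)/\tau$. So $\tau R_\tau$ is bounded above, uniformly in $n$.
\item If $x>1-\gamma/2$, then (\ref{eq:bucket}) gives $0\le q_{\tau'}\le\sigma-\gamma(n-1)/2$. So $n=\cO(1)$.
\item Otherwise $z_{\tau'}\ge1-x\ge\gamma/2$, while Lemma~\ref{lem:ramp} gives $n=\cO(\log2\tau)$. So $R_\tau<0$ once $\tau$ exceeds a constant, and $n=\cO(1)$ before that.
\end{itemize}
Different cycles have different starting episodes $\tau$. Hence $\Reg(K)=\cO(\log K)$.

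\emph{Step 4 (Several slices).} For the vector $x$ of bases and any vector $u$,
\begin{align*}
f_k(b_k)-f_k(u)\le\sum\nolimits_i\big[&Fe_{k,i}+\partial_if_k(x)(x_i-u_i)\\
&-\tfrac\theta2(x_i-u_i)^2\big].
\end{align*}
So the regret is bounded by a sum over slices of the right sides of (\ref{eq:key}), plus $\alpha$ times the movement of the bases. Steps 2 and 3 use only the bound on $|\nabla_k|$, and they apply to each slice with its own cycles.\hfill$\square$

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Write $\Delta_k=|c_{k+1}-c_k|$.

\subsection{Movement of the Window}

Since $\lambda_k\ge0$, a downward step of $c_k$ has size at most $\eta_kF$. The upward steps exceed the downward steps by at most $1$ in total. Hence
\begin{equation}\label{eq:move}
\textstyle\sum_k\Delta_k\le1+2F\sum_k\eta_k=\cO(\log K).
\end{equation}

By the choice of $k_0$, $\eta_k|\nabla_k|\le\gamma/2$. If $c_k\le1-\gamma/2$, an upward step is therefore not clipped, and $\lambda_k\le F+\Delta_k/\eta_k$. On $[1-\gamma/2,1]$, (\ref{eq:bucket}) shows that a maximizing sum in the definition of $Q_k$ has at most $2\sigma/\gamma$ terms. So if $c_k>1-\gamma/2$, then $\lambda_k\le G(1+2\sigma/\gamma)$. Since $k_0=\tO(K)$, (\ref{eq:move}) gives
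\begin{equation}\label{eq:lamsum}
\textstyle\sum_k\lambda_k=\tO(K).
\end{equation}

\subsection{Each Expert Matches Its Budget}

Fix $u\in U$ and a point $v$ in the support of $\mu_k^u$. We claim that
\begin{equation}\label{eq:subgrad}
\tilde\phi_k(v)-\phi_k(u)\le-\lambda_k(v-u).
\end{equation}
This is clear if $v=u$. If $u<v\le c_k$, it follows from convexity and $\lambda_k\le-\phi_k'(c_k)$. If $c_k\le v<u$, convexity bounds the left side by $-\phi_k'(c_k)(u-v)$. In that case also $u-v\ge w$, because $v\in u+w\mathbb Z$. Since $v\le x_k$, (\ref{eq:cap}) gives the second bound
\[
\Gamma_k-\phi_k(u)\le4GNw+2GN(u-v)\le\bar\lambda(u-v).
\]
The smaller of the two bounds is (\ref{eq:subgrad}).

As $v$ lies between $c_k$ and $u$, we also have
\[
f_k(v)-f_k(u)\le f_k'(c_k)(v-u)-\tfrac\theta2(v-u)^2 .
\]
Put $d_k=\hat u_k-u=\E_{\mu_k^u}[v-u]$. By Jensen's inequality,
\[
\E_{\mu_k^u}\psi_k-g_k(u)\le\nabla_kd_k-\tfrac\theta2d_k^2 .
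\]

Let $t_k$ be the projection of $c_k$ onto $[u-w,u+w]$. Then $t_k\in[0,1]$, $d_k=c_k-t_k$, and $|d_{k+1}|\le|c_{k+1}-t_k|$. The optimality condition for the projection in (\ref{eq:center}) gives
\[
2\eta_k\nabla_k(c_{k+1}-t_k)\le(c_k-t_k)^2-(c_{k+1}-t_k)^2 .
\]
Hence $\nabla_kd_k\le(d_k^2-d_{k+1}^2)/(2\eta_k)+(F+\bar\lambda)\Delta_k$. Telescoping and using (\ref{eq:move}),
\begin{align}
\sum_k\big[\E_{\mu_k^u}\psi_k-g_k(u)\big]&\le\frac{\theta k_0}2+(F+\bar\lambda)\sum_k\Delta_k\nonumber\\
&=\tO(\ell).\label{eq:expert}
\end{align}

\subsection{Aggregation Inside the Window}

By (\ref{eq:cap}) and monotonicity, $0\le\tilde\phi_k(v)-\tilde\phi_k(x_k)\le4GY$ for $v\in W_k$. So $m_k(u)\in[0,1]$.

The expert $u=1$ uses only points $v\in[c_k,x_k]$. For these, $\tilde\phi_k(v)-\tilde\phi_k(x_k)\le2w\lambda_k$. This follows from convexity if $\lambda_k=-\phi_k'(c_k)$, and from $4GY\le w\bar\lambda$ if $\lambda_k=\bar\lambda$. Thus $m_k(1)\le(8F+2\lambda_k)/N$, and (\ref{eq:lamsum}) gives
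\[
m^*:=\min\nolimits_{u\in U}\textstyle\sum_km_k(u)=\tO(K/\ell).
\]

Let $\bar m_k=\sum_u\pi_k(u)m_k(u)$. For losses in $[0,1]$ and $\xi\le1/2$, update (\ref{eq:mw}) satisfies $\sum_k\bar m_k\le(1+\xi)m^*+\ln|U|/\xi$ \cite[Theorem~2.1]{arora2012}. The denominator in (\ref{eq:score}) is $\cO(\rho)$, so
\begin{equation}\label{eq:agg}
\sum_k\E_{\mu_k}\psi_k\le\min_{u\in U}\sum_k\E_{\mu_k^u}\psi_k+\tO\big(\rho\sqrt{K/\ell}\big).
\end{equation}
As in~\cite{geulen2010}, the weights move little. Since $\pi_{k+1}(u)\ge\pi_k(u)(1-\xi m_k(u))$,
\begin{equation}\label{eq:tv}
\textstyle\sum_k\TV(\pi_k,\pi_{k+1})\le\xi\sum_k\bar m_k=\tO\big(\sqrt{K/\ell}\big).
\end{equation}

\subsection{The Real Queue}

By Lemma~\ref{lem:blend}, Lemma~\ref{lem:track} applies with $M=\cO(\log^2K)$. Jensen's inequality and (\ref{eq:free}) give
\[
f_k(\bar u_k)+H_k(\bar y_k,\bar u_k)+\kappa\bar e_k\le\E_{\mu_k}\psi_k+\kappa Y/K .
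\]

Each $\hat u_k$ lies within $w$ of $c_k$ and moves by at most $\Delta_k$. Coupling the roundings through a common uniform shift, we get
\begin{align*}
|\bar u_{k+1}-\bar u_k|&\le\Delta_k+2w\,\TV(\pi_k,\pi_{k+1}),\\
\TV(\mu_k,\mu_{k+1})&\le\Delta_k/w+\TV(\pi_k,\pi_{k+1}).
\end{align*}
The function $y_{k+1}-P_{k+1}$ is at most $Y$ everywhere, and it is nonnegative on the support of $\mu_{k+1}$. Averaging (\ref{eq:feas}) over $\mu_k$ therefore gives
\begin{align*}
\delta_k&\le N\Delta_k+Y\,\TV(\mu_k,\mu_{k+1})\\
&\le2N\Delta_k+Y\,\TV(\pi_k,\pi_{k+1}).
\end{align*}
Insert these bounds in Lemma~\ref{lem:track}, and use (\ref{eq:move}) and (\ref{eq:expert})--(\ref{eq:tv}). This yields
\[
\sum_kC_k\le\min_{u\in U}\sum_kg_k(u)+\tO\big(\ell+\rho\sqrt{K/\ell}\big).
\]
Rounding any $u\in[0,1]$ up to $U$ does not increase $\phi_k$, and it increases $\sum_kf_k$ by at most $F$. This proves the first claim.

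For the rates we may assume that $K$ is large. For any penalty, take $\rho=\rho_1$ and $\ell=K^{1/3}$. If $h'(q)\ge cq^{p-1}$ on $(0,1]$ with $c\le1$, take $\rho=K^{-1/(3p-1)}$ and $\ell=K^{(p-1)/(3p-1)}/c$. Then $h'(\rho)\ge1/\ell$ and $\rho\sqrt{K/\ell}=\cO(\ell)$.\hfill$\square$

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:need}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

This is the standard bound for strongly convex losses (cf.~\cite{hazan2014}). Use no traffic and $f_k(b)=(b-X_k)^2$. Given a uniform $u\in[0,1]$, the $X_k$ are independent Bernoulli$(u)$ variables. The expected excess over budget $u$ in episode $k$ is at least $\E(b_k-u)^2$. This is at least the Bayes risk $1/(6(k+1))$. Sum over $k$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

\emph{Step 1 (The instance).} Let $h_p'=1$ on $[1/8,\infty)$, and $h_p'=2^{-j(p-1)}$ on $[2^{-j-1},2^{-j})$ for $j\ge3$. The latter slopes are zero if $p=\infty$. This penalty has order $p$.

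Let $\ell=\lceil K^{(p-1)/(3p-1)}\rceil\ge2$. Let $\rho$ be the largest power of two that is at most $\ell^{-1/(p-1)}/8$. Then $h_p$ has a constant slope $\beta\le1/\ell$ on $[\rho/2,\rho)$, and $\rho\sqrt{K/\ell}=\Omega(\ell)$.

Form $n=\lfloor K/(\ell+1)\rfloor\ge K/(4\ell)$ blocks of $\ell+1$ episodes. Each block has an independent fair bit $X$, and its arrivals are
\[
\tfrac12+\tfrac{3\rho}4,\ \ \underbrace{\tfrac12,\dots,\tfrac12}_{\ell-2},\ \ \tfrac12+\tfrac X8,\ \ 0 .
\]
Under the budget $1/2$, each block starts and ends empty. Its backlogs are $q_2^0=\dots=q_\ell^0=3\rho/4$ and $q_{\ell+1}^0=3\rho/4+X/8$. For $j\le\ell$, put
\[
\Lambda_j=\sum_{i=j+1}^{\ell+1}h_p'(q_i^0)=\beta(\ell+1-j)+(1-\beta)X,
\]
and put $\Lambda_{\ell+1}=0$. The price at position $j$ of every block is
\[
f(b)=\tfrac12(b-\tfrac12)^2+\E[\Lambda_j]\,(b-\tfrac12).
\]
It is deterministic, and $|f'|\le2$. Leftover episodes have no traffic and price $\frac12(b-\frac12)^2$. Let $C^0=C^*(\frac12,\dots,\frac12)$.

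\emph{Step 2 (No algorithm beats $1/2$ on average).} In each block, any algorithm has backlog at least $q_i^0-\sum_{j<i}(b_j-\frac12)$ at position $i$. By convexity and monotonicity of $h_p$, its cost in the block exceeds that of the budget $1/2$ by at least
\[
\textstyle\sum_{j\le\ell}(\E[\Lambda_j]-\Lambda_j)(b_j-\frac12).
\]
The budgets $b_1,\dots,b_\ell$ are chosen before $X$ is seen, so this sum has mean zero. Hence $\E\sum_kC_k\ge\E C^0$.

\emph{Step 3 (Hindsight does).} Let $0<\delta\le\rho/(8\ell)$. Under the budgets $\frac12\pm\delta$, every block still ends empty, and each backlog stays in the same linear piece of $h_p$ as $q_i^0$. Their total costs are therefore exactly
\[
C^0+K\delta^2/2\mp\delta\ell(1-\beta)Z,\qquad Z=\textstyle\sum_{\text{blocks}}(X-\frac12).
\]
Khintchine's inequality gives $\E|Z|\ge\frac12\sqrt{n/2}\ge\frac16\sqrt{K/\ell}$. Since $\beta\le1/2$, the expected regret is at least $\delta\sqrt{K\ell}/12-K\delta^2/2$. Choosing $\delta=\min\{\rho/(8\ell),\sqrt{\ell/K}/12\}$, we obtain
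\[
\E\,\Reg(K)\ge\tfrac1{288}\min\big\{\ell,\ \rho\sqrt{K/\ell}\big\}=\Omega(\ell).
\]
Some realization of the bits attains this bound.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:need}}

Run the algorithm without traffic. If $\E b_k\ge1/4$ for all $k\in[K/4,K/2]$, its regret against $u=0$ is $\Omega(K)$. Otherwise, fix $i$ in this range with $\E b_i<1/4$, and start constant traffic in episode $i$. The budget $u=1$ costs $K/8$.

If $\gamma=0$, use rate $1$. The backlog after episode $i$ never falls below $1-b_i$, so the expected cost is at least $3K/8$.

If $\gamma=1/4$, use rate $3/4$. The bound on the steps keeps $\E b_k\le1/2$ for $\Omega(K)$ more episodes. The expected backlog grows linearly during them, so the expected cost is $\Omega(K^2)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}

\subsection{An Auxiliary Lemma}

Strong convexity can pay for the movement of exponential weights, as observed in~\cite{li2026}. We use the following form.

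\begin{lemma}\label{lem:ew}
Let $X$ have a finitely supported law $\pi$ in a convex set of diameter $D$. Let $g$ be $\mu$-strongly convex and $B$-Lipschitz on that set, and let $\pi'\propto\pi e^{-\eta g}$. Suppose that $\Lambda\ge0$ and $\eta\le\min\{1/(BD),\,\mu/(3B^2+12\Lambda B)\}$. Then every $2$-Lipschitz function $\chi$ satisfies
\[
g(\E_\pi X)+\Lambda|\E_{\pi'}\chi-\E_\pi\chi|\le-\eta^{-1}\ln\E_\pi e^{-\eta g}.
\]
\end{lemma}

\begin{proof}
Let $v=\E_\pi\|X-\E_\pi X\|^2$. For $0\le s\le\eta$, the law $\pi_s\propto\pi e^{-sg}$ has density at most $3$ with respect to $\pi$. So under $\pi_s$ we have $\mathrm{Var}(g)\le3B^2v$ and $|\mathrm{Cov}(g,\chi)|\le6Bv$. Integrating in $s$, the right side of the claim is at least $\E_\pi g-\frac32\eta B^2v$, and $|\E_{\pi'}\chi-\E_\pi\chi|\le6\eta Bv$. Finally, $g(\E_\pi X)\le\E_\pi g-\mu v/2$.
\end{proof}

We call the right side the \emph{mix loss}, and we always use the largest admissible $\eta$.

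\subsection{Proof of Part (a)}

Run Algorithm~\ref{alg:ramp} with a different update of the base. Whatever the bases are, Lemma~\ref{lem:ramp} bounds all cycle lengths by $\cO(\log K)$. For cycle $j$, with start $\tau_j$, base $x_j$ and gradient sum $\Sigma_j$, define
\[
\hat g_j(u)=\Sigma_j(u-x_j)+\tfrac\theta2(u-x_j)^2 .
\]
This function is $B$-Lipschitz on $[0,1]$ with $B=\cO(\log^2K)$. Use fixed-share weights~\cite{herbster1998} on $U$: $\pi_1$ is uniform, $\pi_j'\propto\pi_je^{-\eta\hat g_j}$, and $\pi_{j+1}=(1-\frac1K)\pi_j'+\frac1{K|U|}$. Let $x_j$ be the mean of $\pi_j$.

Let $V_j$ be the path length of the benchmark inside cycle $j$. In episode $k$ of this cycle, its episode-level backlog is at least $\sum_{i=\tau_j}^{k-1}(A_i-u_i)$. So its cost is at least $f_k(u_{\tau_j})+\hat\phi_k(u_{\tau_j})-\cO(V_j\log K)$. By (\ref{eq:key}), the dynamic regret is at most
\[
\sum\nolimits_j\big[\hat g_j(x_j)+\alpha|x_{j+1}-x_j|-\hat g_j(u_{\tau_j})\big]+\tO(1+V).
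\]
By Lemma~\ref{lem:ew} with $\Lambda=\alpha$, the first two terms in the bracket total at most the mix loss plus $\alpha/K$.

A sequence $(v_j)$ in $U$ with $m$ changes has prior weight at least $(K|U|)^{-m-1}/4$ under fixed share. So the mix losses sum to at most $\sum_j\hat g_j(v_j)+\tO(1+m)$.

Following~\cite{wang2026}, we choose $(v_j)$ by unbiased rounding. Let $v_j=\lfloor Ru_{\tau_j}+\omega\rfloor/R$, where $R\in\{1,2,4,\dots,2^L\}$ and $\omega$ is a single uniform variable on $[0,1)$. Then $\E m\le RV$. Since $\hat g_j$ is quadratic, $\E\hat g_j(v_j)\le\hat g_j(u_{\tau_j})+\theta/R^2$. The dynamic regret is therefore $\tO(1+RV+K/R^2)$ for every such $R$. Take $R$ within a factor of two of $\min\{2^L,(K/V)^{1/3}\}$, which is at least $1$ because $V\le K$.\hfill$\square$

\subsection{Proof of Part (b)}

Rescale all costs so that $c=1$. For $u\in U$, simulate a queue $P_k(u)$ that uses budget $1$ when $P_k(u)\ge\kappa+2$, and budget $u$ otherwise. Write this budget as $u+e_k(u)$. Then $P_k(u)\le Q_k(u)$, and (\ref{eq:bucket}) gives $P_k(u)\le M:=\kappa+3+2\sigma$. Define
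\[
\check g_k(u,P,e)=f_k(u)+H_k(P,u)+\kappa e+e^2
\]
and $X_k(u)=(u,P_k(u),e_k(u))$.

If $e_k(u)>0$, then $P_{k+1}(u)\ge\kappa+1$ and $Q_{k+1}(u)\ge P_{k+1}(u)+e_k(u)$. By (\ref{eq:save}), the next episode saves at least $2(\kappa+1)e_k(u)$. Hence
\[
\textstyle\sum_k\check g_k(X_k(u))\le\sum_kg_k(u)+\kappa+1 .
\]

The first slot contributes $(P+o_{k-1})^2$ to $H_k$, so $\check g_k$ is $\min\{\theta,2\}$-strongly convex. Both $\check g_k$ and $H_k$ are $\cO(1)$-Lipschitz for backlogs up to $M+1+2\sigma$. This is the only range used in the proof of Lemma~\ref{lem:track}.

Start from uniform weights and set $\pi_{k+1}(u)\propto\pi_k(u)e^{-\eta\check g_k(X_k(u))}$. Apply (\ref{eq:track}) with $(\bar u_k,\bar y_k,\bar e_k)=\E_{\pi_k}X_k$. Then $\delta_k\le|\E_{\pi_k}P_{k+1}-\E_{\pi_{k+1}}P_{k+1}|$. Both $u$ and $P_{k+1}(u)$ are $2$-Lipschitz functions of $X_k(u)$. Apply Lemma~\ref{lem:ew}, with a large enough constant $\Lambda$, to whichever of the two has the larger change in mean. By Lemma~\ref{lem:track}, $\sum_kC_k$ is then at most $\alpha$ plus the sum of the mix losses. That sum is at most $\min_{u\in U}\sum_k\check g_k(X_k(u))+\ln|U|/\eta$, with $\eta=\Omega(1)$. Rounding the benchmark up to $U$ adds at most $F$.\hfill$\square$

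\end{document}
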